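# From Symbol Curves to Young Diagrams: A Lozenge-Tiling Transition in a Randomly Perturbed Toeplitz Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the $n\times n$ shift matrix and $J$ the all-ones matrix. We study the eigenvalues of $S^{t+1}+bS^{t+2}+\delta J$ under complex Gaussian noise of size $r^n$. The parameters $b,\delta\in\mathbb C$ and $r\in(0,1)$ are fixed with $0<|b|r<1$, while the time $t$ grows in the range $1\ll t\ll n$. The dilated symbol curve and the sizes of the Jordan blocks give two different predictions for these eigenvalues. We prove that the first is correct for $t\ll\sqrt n$, and that for $t\gg\sqrt n$ all but $o(n)$ eigenvalues live on the two scales given by the second. If $t^2/n\to c\in(0,\infty)$ and the fractional part of $n/(t+1)$ converges, a new limit law appears. Its logarithmic potential is given by a variational problem for lozenge tilings of a cylinder. We compute its inner and outer radii, which always lie strictly beyond those predicted by the symbol. We also give an explicit sufficient condition for a gap to open in its support, together with the exact edges of that gap.

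**Keywords:** Nonnormal Toeplitz matrices, Defective eigenvalue, Random perturbation, Symbol curves, Nonintersecting paths, Lozenge tilings

*2020 Mathematics Subject Classification:* 15B05; 15A18; 60B20; 82B20

## 1 Introduction

Let $S=S_n$ be the $n\times n$ *shift matrix*, with entries 1 on the first superdiagonal and 0 elsewhere. If $f$ is a polynomial with $f(0)=0$, the Toeplitz matrix $f(S)$ is nilpotent. A perturbation of size $\varepsilon$ breaks its only eigenvalue into a cloud of $n$ points. There are two classical ways to predict the shape of this cloud.

The first uses the *Young diagram* whose rows are the sizes of the Jordan blocks. For fixed $n$ and $\varepsilon\to0$, Lidskii's theory says that a block of size $d$ generically produces $d$ eigenvalues of order $\varepsilon^{1/d}$ [14]. The second uses the *symbol* $f$. For fixed $f$, large $n$, and $\varepsilon=r^n$, the $\varepsilon$-pseudospectrum is close to the region enclosed by the *dilated symbol curve* $\{f(re^{\mathrm i\theta})\}$ [16]. One then expects the eigenvalues to be distributed as $f(re^{\mathrm i\theta})$ with $\theta$ uniform.

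The two descriptions meet in the dynamical system of Morimoto, Katori, and Shirai [12, 13],
$$
S^{t+1}+bS^{t+2}+\delta J,\qquad t=0,1,\dots,n-2,
$$
where $J$ is the all-ones matrix. We write
$$
m=t+1,\qquad n=km+\xi\quad(0\le \xi<m),\qquad A=S^m+bS^{m+1}.
$$
The matrix $A$ has $\xi$ Jordan blocks of size $k+1$ and $m-\xi$ blocks of size $k$. In [13] the Young diagram of the zero eigenvalue, from which $\delta J$ removes a row, is followed through all times. The same paper conjectures a description of the surrounding pseudospectrum by dilated symbol curves.

These two pictures cannot both describe the whole process. For $\varepsilon=r^n$ the symbol gives the single scale $r^m$. The diagram gives two scales, $\varepsilon^{1/(k+1)}$ and $\varepsilon^{1/k}$, whose ratio is about $r^{-t^2/n}$. We therefore ask:

*At what time does the noise stop seeing the symbol and start seeing the Young diagram, and what is the law of the cloud at that time?*

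Let $G$ have independent, centered, rotation-invariant complex Gaussian entries of variance $1/n$, and consider
$$
M=A+\delta J+\varepsilon G,\qquad \varepsilon=r^n=e^{-\beta n}. \tag{1.1}
$$
The following is assumed throughout the paper.

**Assumption.** The numbers $b,\delta\in\mathbb C$ and $r\in(0,1)$ are fixed, and $0<|b|r<1$. As $n\to\infty$, possibly along a subsequence, $m\to\infty$ and $k\to\infty$.

Under this assumption $m/k\sim t^2/n$. For $R>0$, let $\mu_n[R]$ be the empirical eigenvalue distribution of $M/R$. For $a>0$, let $\nu_a$ be the law of $e^{\mathrm i\vartheta}(1+ae^{\mathrm i\theta})$, where $\vartheta,\theta$ are independent uniform angles. Its support is the annulus $|1-a|\le|w|\le1+a$. The dilated symbol predicts $\mu_n[r^m]\to\nu_{|b|r}$. Our results are as follows, with all limits taken in probability.

**(i)** If $m/k\to0$, this prediction is correct. (See Theorem 3.1.)

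**(ii)** If $m/k\to\infty$ and $\xi/m\to\alpha$, a fraction $\alpha$ of the eigenvalues lives on the scale $\varepsilon^{1/(k+1)}$ and a fraction $1-\alpha$ on the scale $\varepsilon^{1/k}$. On each scale the profile is the *undilated* law $\nu_{|b|}$. (See Theorem 3.2.)

**(iii)** If $m/k\to c\in(0,\infty)$ and $\xi/m\to\alpha$, then $\mu_n[r^m]$ converges to a rotation-invariant law $\mu_{c,\alpha}$. It is determined by the free energy of lozenge tilings of a cylinder with free boundaries, on which the noise acts as two opposite point forces. (See Theorem 4.3.)

**(iv)** The inner and outer radii of $\mu_{c,\alpha}$ are explicit, and they lie strictly beyond $1\mp|b|r$ for every $c>0$. If $0<\alpha<1$ and an explicit inequality holds, the support has a gap with explicit edges, and the mass outside the gap is exactly $\alpha$. (See Theorems 5.2 and 5.4.)

The reason for the transition is geometric. The graph of $A$ is a lattice wound helically on a cylinder of circumference $m$ and length $k$. The symbol describes an infinitely long cylinder. When $t$ is of order $\sqrt n$ the aspect ratio is finite, and the two ends contribute to the free energy at leading order.

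Random perturbations of one Jordan block were studied in [5], and those of direct sums of blocks in [6]. For a fixed banded symbol and polynomially small noise, the limit law is given by the symbol [2, 3, 17]. The results closest to ours are those of O'Rourke and Wood [15] and Basak [1]. The former allow a growing bandwidth, for a fixed sequence of coefficients and polynomially small noise. The latter treats exponentially and super-exponentially small noise, for a fixed band. Neither covers (1.1), where the noise is exponentially small and the band moves away from the diagonal. To our knowledge, the transition and the laws $\mu_{c,\alpha}$ have not appeared before. We borrow the Schur complement reduction from [17], the comparison with circulants from [15, 17], and the idea of a deterministic equivalent from [2, 18]. We use the Lindström–Gessel–Viennot lemma [7, 11] and the variational principle of Cohn, Kenyon, and Propp [4, 8] as known results.

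Section 2 reduces the problem to an $m\times m$ corner of the resolvent of $A$. Section 3 treats early and late times, and Section 4 the critical time. In Section 5 we compute the radii and the gap. Section 6 collects open questions, and Appendix A proves a Gaussian estimate.

## 2 Reduction to a Corner of the Resolvent

Rows and columns are numbered from 0. For an $N\times N$ matrix $X$ with singular values $s_1\le\dots\le s_N$, put
$$
\Phi(X)=\sum_i\log\max\{s_i,\varepsilon\},\qquad
\Psi(X)=\sum_i\log^+s_i=\max_{0\le j\le N}\log\|{\wedge^j}X\|.
$$
If $X$ is invertible, then $\Phi(X)=\log|\det X|+\Psi(\varepsilon X^{-1})$. The following variant of the deterministic equivalents of [2, 18] is proved in Appendix A.

**Lemma 2.1.** *Suppose that a deterministic $n\times n$ matrix $X$ has at most $d$ singular values below $n\varepsilon$, where $1\le d\le n$. Then, with an absolute constant,*
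$$
\mathbb E\,\bigl|\log|\det(X-\varepsilon G)|-\Phi(X)\bigr|=O\bigl(d\log(en/d)\bigr).
$$

Let $R_n>0$ satisfy $R_n^{1/m}\to r$. The scales $r^m$, $\varepsilon^{1/k}$ and $\varepsilon^{1/(k+1)}$ all do. We set $z=R_nw$. All estimates below are uniform for $w$ in compact subsets of $\mathbb C^*=\mathbb C\setminus\{0\}$. The resolvent of $A$ has entries
$$
\bigl((z-A)^{-1}\bigr)_{x,x'}=\sum_{p,q\ge0:\;pm+q=x'-x}\binom pq b^qz^{-p-1}. \tag{2.1}
$$
Let $C(z)$ be its upper right $m\times m$ corner.

**Lemma 2.2.** *Let $X=z-A$. For large $n$,*
$$
s_m(X)\le\varepsilon e^{o(n)},\qquad s_{m+1}(X)\ge n\varepsilon,\qquad \sum_{i>m}\log s_i(X)=o(n), \tag{2.2}
$$
$$
\log|\det C(z)|=-n\log|z|+o(n),\qquad \Phi(X)=n\log|z|+\Psi(\varepsilon C(z))+o(n). \tag{2.3}
$$

*Proof.* Split off the last $m$ rows and the first $m$ columns of $X$. Let $P$ embed $\mathbb C^m$ as the first $m$ coordinates of $\mathbb C^{n-m}$, and let $Q$ extract the last $m$ coordinates. Put
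$$
B=I+bS_{n-m}-z(S_{n-m}^{\mathsf T})^m,\qquad E=z^2QB^{-1}P. \tag{2.4}
$$
If $B$ is invertible, then
$$
X=\begin{pmatrix}zP&-B\\0&zQ\end{pmatrix}
=\begin{pmatrix}I&0\\-zQB^{-1}&I\end{pmatrix}
\begin{pmatrix}0&-B\\E&0\end{pmatrix}
\begin{pmatrix}I&0\\-zB^{-1}P&I\end{pmatrix}. \tag{2.5}
$$
This gives $C(z)=E^{-1}$ and $|\det E\det B|=|z|^n$.

Fix $\tau$ with $r<\tau<\min\{1,1/|b|\}$, and let $D=\operatorname{diag}(\tau^x)_{0\le x<n-m}$. Then
$$
D^{-1}BD=(I+b\tau S_{n-m})-z\tau^{-m}(S_{n-m}^{\mathsf T})^m.
$$
The first term has determinant 1 and a bounded inverse, and $|z|\tau^{-m}\to0$. Hence $B$ is invertible, $\|D^{-1}B^{-1}D\|=O(1)$, and $\log|\det B|=o(n)$. We also have
$$
\|D\|\le1,\quad \|D^{-1}\|\le\tau^{m-n},\quad \|QD\|\le\tau^{n-2m},\quad \|D^{-1}P\|\le\tau^{-m}.
$$
It follows that
$$
\|zQB^{-1}\|+\|zB^{-1}P\|=o(1),\qquad \|B^{-1}\|=O(\tau^{-n}),\qquad \|E\|=O(\tau^{n-m}).
$$
Since $\tau$ can be arbitrarily close to $r$, the last bound gives $\|E\|\le\varepsilon e^{o(n)}$.

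By (2.5), the singular values of $X$ are those of $E\oplus B$ up to factors $1+o(1)$. The $m$ smallest come from $E$, and the others exceed $n\varepsilon$. This proves (2.2) and (2.3). ∎

The term $\delta J$ changes $\Phi$ by an amount of order $n$. The next proof shows that, to leading order, this change does not depend on $w$.

**Proposition 2.3.** *Suppose that $n^{-1}\Psi(\varepsilon C(R_nw))-a_n\to U(w)$ in $L^1_{\rm loc}(\mathbb C^*)$ for some constants $a_n$. Then $\mu_n[R_n]\to\frac1{2\pi}\Delta U$ vaguely on $\mathbb C^*$, in probability. If the limit has mass 1, the convergence is weak.*

*Proof.* Let $X'=X-\delta J$, and suppose first that $\delta\ne0$. The singular values of $X$ and $X'$ interlace:
$$
s_{i-1}\le s_i'\le s_{i+1},\qquad\text{where } s_0:=0,\quad s_{n+1}:=\|X'\|=O(n).
$$
Since $\log^+(s_m/\varepsilon)=o(n)$, (2.2) gives
$$
\sum_{i<m}\log\max\{s_i',\varepsilon\}=\Phi(X)-\log\varepsilon+o(n),
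\qquad
\Theta(z):=\sum_{i\ge m}\log\max\{s_i',\varepsilon\}\le o(n).
$$
Let $g(z)$ be the minor of $X'$ with rows $0,\dots,n-m$ and columns $m-1,\dots,n-1$. It has order $n-m+1$, so $\Theta(z)\ge\log|g(z)|$. At $z=0$, subtracting the last row from the others gives
$$
|g(0)|=|\delta\det(I+bS_{n-m})|=|\delta|.
$$
By subharmonicity, the mean of $\Theta$ over any circle centered at 0 is at least $\log|\delta|$. Together with the upper bound, this gives $\Theta(R_nw)/n\to0$ in $L^1_{\rm loc}(\mathbb C^*)$.

Thus $n^{-1}\{\Phi(X')-\Phi(X)\}$ tends to a constant in $L^1_{\rm loc}(\mathbb C^*)$. This is trivially true also for $\delta=0$. Lemma 2.1 applies to $X'$ with $d=m+1=o(n)$. By (2.3) and Fubini's theorem,
$$
n^{-1}\log|\det(R_nw-M)|-\log|w|-a_n'\longrightarrow U(w)
$$
in $L^1_{\rm loc}(\mathbb C^*)$, in probability, for suitable constants $a_n'$. It remains to apply the Laplacian. ∎

The matrix $A$ is conjugate, by a diagonal unitary matrix, to a unimodular multiple of $S^m+|b|S^{m+1}$. Replacing $b$ by $|b|$ therefore only rotates the function $w\mapsto\Psi(\varepsilon C(R_nw))$. All the limits $U$ below are radial, so **we take $b>0$ in the remaining proofs**.

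## 3 Early and Late Times

For $a>0$ put
$$
U_a(w)=\int_0^{2\pi}\log^+\left|\frac{1+ae^{\mathrm i\theta}}{w}\right|\frac{d\theta}{2\pi}
=\int\log|w-u|\,\nu_a(du)-\log|w|.
$$
Then $\frac1{2\pi}\Delta U_a=\nu_a$ on $\mathbb C^*$.

### 3.1 The symbol regime

**Theorem 3.1.** *If $m/k\to0$, then $\mu_n[r^m]\to\nu_{|b|r}$ weakly in probability.*

*Proof.* Let $z=r^mw$ and $f(\zeta)=\zeta^m(1+br\zeta)$. Let $\omega$ be a uniformly chosen $N$-th root of unity, where $N=n$ or $N=n+m+1$. For fixed integers $(p,q)\ne(0,0)$ we eventually have $0<|p+qm|<N$. Hence $(\omega,\omega^m)$ becomes uniform on the torus, and the law of $f(\omega)$ tends to $\nu_{br}$.

For a lower bound, let $\tilde S$ be $S$ with the entry $\varepsilon$ added in the lower left corner. The matrix $\tilde A=\tilde S^m+b\tilde S^{m+1}$ has eigenvalues $r^mf(\omega)$, $\omega^n=1$, and $\|\tilde A-A\|\le(1+b)\varepsilon$. By (2.2),
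$$
|\det(z-\tilde A)|\le\prod_i\bigl(s_i(X)+(1+b)\varepsilon\bigr)\le e^{\Phi(X)+O(m)}.
$$
Therefore
$$
\frac1n\Psi(\varepsilon C(z))\ge\frac1n\sum_{\omega^n=1}\log|w-f(\omega)|-\log|w|-o(1).
$$
The right-hand side tends to $U_{br}$ in $L^1_{\rm loc}(\mathbb C^*)$.

For an upper bound, conjugate $A$ by $\operatorname{diag}(r^x)$. This gives $\varepsilon C(z)=D_mC'(w)D_m^{-1}$, where $D_m=\operatorname{diag}(r^x)_{0\le x<m}$ and $C'(w)$ is the corner of $(w-f(S))^{-1}$. Hence
$$
\Psi(\varepsilon C(z))\le\Psi(C'(w))+\beta m^2,
$$
and $m^2=o(n)$ by hypothesis.

By Jacobi's identity, a minor of $C'(w)$ of order $j$ is $\pm w^{-n}$ times a minor of $w-f(S)$ of order $n-j$. The matrix $w-f(S)$ is a submatrix of the circulant of size $N=n+m+1$ with eigenvalues $w-f(\omega)$. So for $0<\eta\le1$ the latter minor has modulus at most
$$
\eta^{-2m-1}\prod_{\omega^N=1}\max\{|w-f(\omega)|,\eta\}.
$$
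Since $\wedge^jC'$ has at most $2^m$ rows,
$$
\frac1n\Psi(\varepsilon C(z))\le\int\log\max\{|w-u|,\eta\}\,\nu_{br}(du)-\log|w|+o(1).
$$
As $\eta\downarrow0$, the main term decreases to $U_{br}(w)$. Proposition 2.3 now applies. ∎

### 3.2 The Young-diagram regime

**Theorem 3.2.** *If $m/k\to\infty$ and $\xi/m\to\alpha\in[0,1]$, then, vaguely on $\mathbb C^*$ and in probability,*
$$
\mu_n[\varepsilon^{1/(k+1)}]\to\alpha\,\nu_{|b|},\qquad \mu_n[\varepsilon^{1/k}]\to(1-\alpha)\,\nu_{|b|}.
$$

The ratio of the two scales tends to infinity, so these limits account for all but $o(n)$ eigenvalues.

*Proof.* Order the columns of $C(z)$ by the residues modulo $m$ of their indices, and split rows and columns at $\xi$. Put
$$
T_1=(I+bS_\xi)^k,\qquad T_2=(I+bS_{m-\xi})^{k-1}.
$$
The terms $p=k$ and $p=k-1$ in (2.1) show that
$$
z^{k+1}C(z)=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix}
=\begin{pmatrix}T_1+z\,*&z\,*\\ z\,*&zT_2+z^2\,*\end{pmatrix}.
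$$
Here each $*$ has norm at most $e^{o(m)}$, because $(1+b)^k=e^{o(m)}$.

Let $\bar b=\max\{1,b\}$. The binomial series and $\binom{k+m}k=e^{o(m)}$ give
$$
\|T_1^{-1}\|\le\bar b^{\,\xi}e^{o(m)},\qquad \|T_2^{-1}\|\le\bar b^{\,m-\xi}e^{o(m)}.
$$
The number $|z|\bar b^{\,m}$ is exponentially small in $m$. Hence so are the matrices
$$
T_1^{-1}N_{11}-I,\quad N_{11}^{-1}N_{12},\quad N_{21}N_{11}^{-1},\quad (zT_2)^{-1}(N_{22}-N_{21}N_{11}^{-1}N_{12})-I.
$$
Block Gaussian elimination then yields
$$
\Psi(\varepsilon C(z))=\Psi(\varepsilon z^{-k-1}T_1)+\Psi(\varepsilon z^{-k}T_2)+o(1). \tag{3.1}
$$

Let $z=\varepsilon^{1/(k+1)}w$. The second matrix in (3.1) has norm at most $|z|e^{o(m)}<1$, so it contributes nothing. The first is $w^{-k-1}T_1$. Replacing $S_\xi$ by the cyclic shift changes it by a matrix of rank at most $k$. Both versions have norm $e^{O(k)}$, so by interlacing $\Psi$ changes by $O(k^2)=o(n)$. Therefore
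$$
\frac1n\Psi(\varepsilon C(z))=\frac kn\sum_{\omega^\xi=1}\log^+\left|\frac{1+b\omega}{w}\right|+o(1)\longrightarrow\alpha U_b(w),
$$
where the sum is empty if $\xi=0$.

Now let $z=\varepsilon^{1/k}w$. All singular values of the first matrix, $z^{-1}w^{-k}T_1$, exceed 1. Since $\det T_1=1$, it contributes a constant minus $\xi(k+1)\log|w|$. The second matrix is treated by the cyclic shift as before. Proposition 2.3 applies with $U=(1-\alpha)U_b-\alpha\log|w|$. ∎

**Remark 3.3.** Let $\alpha>0$ in Theorem 3.2. The size-reduced symbol curves of [13, Section 5] then lie in the disk of radius $\varepsilon^{1/(k+1)}(1+|b|r+o(1))$. The outer ring extends to $\varepsilon^{1/(k+1)}(1+|b|)$. At late times, therefore, a positive fraction of the eigenvalues lies outside those curves.

## 4 Lozenge Tilings at the Critical Time

In this section $m/k\to c\in(0,\infty)$ and $\xi/m\to\alpha\in[0,1]$.

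### 4.1 The variational problem

A *height function* is an integer-valued function $H$ on a lattice rectangle, or on $\mathbb Z^2$, such that
$$
H(x+1,y)-H(x,y),\quad H(x,y)-H(x,y+1),\quad H(x+1,y+1)-H(x,y)
$$
all belong to $\{0,1\}$. Its level lines are disjoint paths with steps $(0,1)$ and $(1,1)$. Equivalently, $H$ encodes a lozenge tiling.

We call a Lipschitz function $h$ *admissible* if $0\le-h_y\le h_x\le1$ almost everywhere. For $0\le u\le p\le1$ put
$$
\sigma(p,u)=\frac{L(\pi u)+L(\pi(p-u))+L(\pi(1-p))}{\pi},\qquad L(x)=-\int_0^x\log(2\sin\theta)\,d\theta .
$$
Let $\Omega_n=\{0,\dots,m\}\times\{0,\dots,k\}$ and $\Omega=[0,c]\times[0,1]$. We use the lozenge version of the theorem of Cohn, Kenyon, and Propp.

**Theorem 4.1** ([4], [8, Lectures 5–8]). *Let $H_n$ be height functions on $\Omega_n$ such that $k^{-1}H_n(k\,\cdot)$ converges uniformly to $h$. Let $Z_n$ be the number of height functions on $\Omega_n$ with the same boundary values as $H_n$. Then*
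$$
k^{-2}\log Z_n\longrightarrow\max_g\iint_\Omega\sigma(g_x,-g_y)\,dx\,dy,
$$
*where $g$ runs over the admissible functions equal to $h$ on $\partial\Omega$.*

Let $\mathcal H_c$ be the set of admissible functions on $\mathbb R\times[0,1]$ such that
$$
h(0,0)=0,\qquad h(x+c,y)=h(x,y)+c\rho
$$
for some $\rho=\rho(h)\in[0,1]$. Put $\sigma_b(p,u)=\sigma(p,u)+u\log|b|$, and define
$$
\mathcal F(h)=\frac1c\iint_\Omega\sigma_b(h_x,-h_y)\,dx\,dy+\beta\bigl\{h(\alpha c,1)-h(0,0)-\alpha c\rho(h)\bigr\}, \tag{4.1}
$$
$$
V(\ell)=\sup_{h\in\mathcal H_c}\{\mathcal F(h)-\ell\rho(h)\},\qquad \ell\in\mathbb R. \tag{4.2}
$$
The functional $\mathcal F$ is bounded, and it vanishes at $h=0$ and at $h=x$. Hence $V$ is convex, and $V(\ell)-\max\{0,-\ell\}$ is nonnegative and bounded. It follows that $V''$ is a probability measure. We define $\mu_{c,\alpha}$ as the rotation-invariant law on $\mathbb C^*$ under which $\log|w|$ has distribution $V''$.

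### 4.2 Nonintersecting paths and the limit law

Consider paths on $\{0,\dots,n-1\}$ with *short steps* $+m$ and *long steps* $+(m+1)$. The first $m$ vertices are called *sources* and the last $m$ are called *sinks*. A *family* is a possibly empty set of vertex-disjoint paths from sources to sinks. Since $m\asymp k$, every such path has $k+O(1)$ vertices.

For a family, let $j$ be the number of paths, $N$ the number of vertices used, and $q$ the number of long steps. Put
$$
W_n(\ell)=\sum_{\text{families}}\varepsilon^j\,b^q\,(r^me^\ell)^{-N}.
$$

We lift families to the plane by giving $(x,y)\in\mathbb Z^2$ the label $x+my$. Take all lifts of all the paths, and continue each lift vertically below its source and above its sink. Each column contains exactly one source and one sink, so the resulting bi-infinite paths are disjoint. Write them as $x=\gamma_i(y)$, $i\in\mathbb Z$, in increasing order. Then
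$$
H(x,y)=\max\{i:\gamma_i(y)<x\}
$$
is a height function, which we normalize by $H(0,0)=0$. The empty family corresponds to $H=0$. We have
$$
H(x+m,y-1)=H(x,y)+j. \tag{4.3}
$$

The restriction of $H$ to $\Omega_n$ determines the family. Counting vertices row by row with the help of (4.3), and long steps column by column, we find
$$
N=jk+H(\xi,k),\qquad q=\sum_{x=1}^m\{H(x,0)-H(x,k)\}.
$$
The logarithm of the weight of the family is therefore
$$
\log b\sum_{x=1}^m\{H(x,0)-H(x,k)\}+\beta\{mH(\xi,k)-j\xi\}-\ell jk+O(k). \tag{4.4}
$$
The main terms depend only on $j$ and the boundary values of $H$. If $k^{-1}H(k\,\cdot)\to h$ and $j/m\to\rho$, then (4.4) divided by $n$ tends to
$$
\mathcal F(h)-\ell\rho-\frac1c\iint_\Omega\sigma(h_x,-h_y)\,dx\,dy. \tag{4.5}
$$

**Lemma 4.2.** *We have $n^{-1}\log W_n(\ell)\to V(\ell)$, locally uniformly in $\ell$.*

*Proof.* By convexity, pointwise convergence suffices.

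*Upper bound.* Group the families according to $j$ and the boundary values of $H$. There are $e^{O(k)}$ groups, so it is enough to consider a group of largest total weight. From any subsequence we can extract one along which $j/m\to\rho$ and a rescaled representative of this group converges uniformly to some $h$. By (4.3), $h(c,y)=h(0,y)+c\rho$. Every admissible $g$ with the boundary values of $h$ thus extends to an element of $\mathcal H_c$. Since $n\sim ck^2$, Theorem 4.1 and (4.5) give $\limsup n^{-1}\log W_n\le V$.

*Lower bound.* Take $h\in\mathcal H_c$ and extend it to $\mathbb R^2$, constant in $y$ outside $[0,1]$. Replace it by $(1-\eta)h+\eta(2x-y)/3$ with $\eta>0$ small. This changes $\mathcal F(h)-\ell\rho(h)$ arbitrarily little, and the admissibility inequalities now hold with a uniform margin.

Write $h=\rho x+\tilde h$, where $\tilde h$ has period $c$ in $x$. Put $j=\lfloor\rho m\rfloor$ and
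$$
h_n(x,y)=\frac{jx}m+k\,\tilde h\left(\frac{cx}m,\frac{y+x/m}k\right).
$$
For large $n$ this function is admissible and satisfies (4.3). Hence $H_n=\lfloor h_n\rfloor$ is a height function on $\mathbb Z^2$ satisfying (4.3), and $k^{-1}H_n(k\,\cdot)\to h$.

Let $H$ be any height function on $\Omega_n$ with the boundary values of $H_n$. Extend it by (4.3) to the translates of $\Omega_n$ by multiples of $(m,-1)$, and by $H_n$ elsewhere. Restrict its level lines to the labels $0,\dots,n-1$. They project to $j$ disjoint paths, whose weight is given by (4.4).

These paths run from sources to sinks, except that one may start at $m$ and one may end at $n-m-1$. Delete these at most two paths. The weight changes by a factor $e^{O(k)}$, and at most $e^{O(k)}$ functions $H$ give the same family. Theorem 4.1 and (4.5) yield
$$
\liminf n^{-1}\log W_n(\ell)\ge\mathcal F(h)-\ell\rho(h).
$$
Taking the supremum over $h$ completes the proof. ∎

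**Theorem 4.3.** *If $m/k\to c\in(0,\infty)$ and $\xi/m\to\alpha\in[0,1]$, then*
$$
n^{-1}\Psi(\varepsilon C(r^mw))\to V(\log|w|)\quad\text{in }L^1_{\rm loc}(\mathbb C^*), \tag{4.6}
$$
*and $\mu_n[r^m]\to\mu_{c,\alpha}$ weakly in probability.*

*Proof.* Let $|z|=r^me^\ell$. Take a set $\mathcal I$ of $j$ sources and a set $\mathcal J$ of $j$ sinks. By (2.1) and the Lindström–Gessel–Viennot lemma, the corresponding minor of $\varepsilon C(z)$ is
$$
\sum_{\text{families from }\mathcal I\text{ to }\mathcal J}\pm\,\varepsilon^jb^qz^{-N}, \tag{4.7}
$$
where the sign is that of the bijection $\mathcal I\to\mathcal J$ defined by the paths. The norm of a matrix is at most the sum of the moduli of its entries, so
$$
\Psi(\varepsilon C(z))\le\log W_n(\ell). \tag{4.8}
$$

We claim that terms of (4.7) with the same $N$ have the same sign. First, $N$ determines $q$, because
$$
(N-j)m+q=\sum\mathcal J-\sum\mathcal I .
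$$
Next, $(\gamma_i(-\infty))_i$ and $(\gamma_i(+\infty))_i$ are increasing enumerations of $\mathcal I+m\mathbb Z$ and $\mathcal J+m\mathbb Z$, and
$$
q=\sum_{i=1}^j\{\gamma_i(+\infty)-\gamma_i(-\infty)\}.
$$
Shifting the second enumeration by one place changes this sum by $m$. Hence $q$ determines the bijection, and the claim follows.

Choose $(\mathcal I,\mathcal J)$ so that its families have total weight at least $4^{-m}W_n(\ell)$. Since $N=jk+O(m)$, the minor (4.7) is a monomial times a polynomial of degree $O(m)$. Mahler's inequality says that a polynomial $g(\zeta)=\sum_ia_i\zeta^i$ of degree at most $d$ satisfies
$$
\int_0^{2\pi}\log|g(e^{\mathrm i\theta})|\frac{d\theta}{2\pi}\ge\log\sum_i|a_i|-d\log2 .
$$
By the claim, there is no cancellation inside the coefficients. So the mean of $\Psi(\varepsilon C(z))$ over the circle $|z|=r^me^\ell$ is at least $\log W_n(\ell)-O(m)$.

Together with (4.8) and Lemma 4.2, this proves (4.6). Finally, $\frac1{2\pi}\Delta V(\log|w|)=\mu_{c,\alpha}$ on $\mathbb C^*$, and Proposition 2.3 applies. ∎

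**Remark 4.4.** (i) For an affine function $h=\rho x-uy$ we have $\mathcal F(h)=\sigma(\rho,u)+u\log(|b|r)$. By the duality between $\sigma$ and the Ronkin function [10], restricting (4.2) to affine functions gives $U_{|b|r}(e^\ell)$. The symbol law thus corresponds to flat surfaces. Formulas for non-Hermitian spectral densities in terms of Ronkin functions have been proposed in physics [9, 19]. Theorem 5.2 shows that flat surfaces do not suffice for the present model.

(ii) The functional $\mathcal F$ is the same for $\alpha=0$ and $\alpha=1$, so $\alpha$ can be read modulo 1. Since $n/(m+1)=n/m-1/c+o(1)$, one time step changes $\alpha$ to $\alpha-1/c$. Near the critical time the rescaled cloud is therefore driven by a rotation of the circle.

## 5 Edges and Gap of the Critical Law

Define
$$
\kappa_+(v)=-v\log v-(1-v)\log(1-v)+v\log|b|\qquad(0\le v\le1),
$$
$$
\kappa_-(v)=(1+v)\log(1+v)-v\log v+v\log|b|\qquad(v\ge0),
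$$
and let $K_\pm(x)=\max_{v\le x}\kappa_\pm(v)$ for $x\ge0$. The functions $K_\pm$ are continuous, concave and nondecreasing, and $K_\pm(0)=0$. For $0<\tau<1/|b|$,
$$
\max_v\{\kappa_\pm(v)+v\log\tau\}=\pm\log(1\pm|b|\tau), \tag{5.1}
$$
with the maximum attained at $v=|b|\tau/(1\pm|b|\tau)$.

**Lemma 5.1.** *For $0<p<1$ and $0\le u\le p$,*
$$
\sigma_b(p,u)\le p\,\kappa_+\Bigl(\frac up\Bigr),\qquad \sigma_b(p,u)\le(1-p)\,\kappa_-\Bigl(\frac u{1-p}\Bigr).
$$
*The two sides differ by $O(p^3)$ and $O((1-p+u)^3)$, respectively.*

*Proof.* Write $L(x)=x-x\log(2x)+\chi(x)$. Then $\chi(0)=0$, and $\chi'(x)=\log(x/\sin x)$ is increasing. So $\chi$ is superadditive, and $\chi(x)=O(x^3)$. Let $p_1,p_2$ be any two of $u$, $p-u$, $1-p$. Since $L(\pi-x)=-L(x)$,
$$
\sigma=(p_1+p_2)\log(p_1+p_2)-p_1\log p_1-p_2\log p_2+\frac{\chi(\pi p_1)+\chi(\pi p_2)-\chi(\pi(p_1+p_2))}{\pi}.
$$
Take $(p_1,p_2)=(u,p-u)$ and $(u,1-p)$. ∎

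Our trial functions will be built from a function $\psi$ depending on a small $\eta>0$. It is continuous, $\psi(0)=0$, and its slope is $\eta$ on $[0,\eta]+c\mathbb Z$ and 0 elsewhere. Thus $\psi(x+c)=\psi(x)+\eta^2$.

### 5.1 Inner and outer radii

**Theorem 5.2.** *Let $0<c<\infty$ and $\alpha\in[0,1]$. The smallest and largest moduli in the support of $\mu_{c,\alpha}$ are $e^{\ell_-}$ and $e^{\ell_+}$, where*
$$
\pm\ell_\pm=\max\bigl\{K_\pm(x)-\beta(x-c)\;:\;x>0,\ x\in c(\pm\alpha+\mathbb Z)\bigr\}. \tag{5.2}
$$
*They satisfy $e^{\ell_-}<1-|b|r$ and $e^{\ell_+}>1+|b|r$.*

*Proof.* Fix $\tau$ with $r<\tau<\min\{1,1/b\}$. By (5.1), $K_\pm(x)\le-x\log\tau+O(1)$, so the maxima exist. Let $v_\pm>0$ be the maximizer in (5.1) with $r$ in place of $\tau$. Choosing $x\in[v_\pm,v_\pm+c)$ in (5.2) gives the two strict inequalities.

It remains to show that $V(\ell)=0$ exactly for $\ell\ge\ell_+$, and that $V(\ell)=-\ell$ exactly for $\ell\le\ell_-$. By Remark 4.4(ii), we may take $\alpha\in(0,1]$ for the first statement and $\alpha\in[0,1)$ for the second. We apply (4.6) to any sequence with these limits, and put $|z|=r^me^\ell$.

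*Outer radius.* Let $x_s=c(\alpha+s)$ for $s=0,1,\dots$. In an entry of $C(z)$, the nonzero terms of (2.1) have $p=k-s$ with $0\le s=O(1)$, and $q\le\xi+sm$. We have $\binom pqb^q\le e^{p\kappa_+(q/p)}$ and $\varepsilon r^{-m(p+1)}=r^{\xi+(s-1)m}$. So each term of $\varepsilon C(z)$ has modulus at most
$$
\exp k\{K_+(x_s)-\beta(x_s-c)-\ell+o(1)\}.
$$
If $\ell>\ell_+$, then $\|\varepsilon C(z)\|\to0$, and $V(\ell)=0$ by (4.6).

Conversely, let $0<v<\min\{1,x_s\}$ and $h(x,y)=\psi(x-vy)$, with $v+\eta\le x_s$. Then $\rho=\eta^2/c$ and
$$
h(\alpha c,1)=\psi(x_s-v)-s\eta^2\ge(1-s)\eta^2.
$$
Lemma 5.1 gives
$$
\mathcal F(h)-\ell\rho\ge\frac{\eta^2}c\bigl\{\kappa_+(v)-\beta(x_s-c)-\ell+O(\eta^2)\bigr\}.
$$
Hence $V(\ell)>0$ for $\ell<\ell_+$.

*Inner radius.* Now let $x_s=c(1-\alpha+s)$ for $s=0,1,\dots$. With $B_0=I+bS_{n-m}$, the matrix $B$ in (2.4) satisfies
$$
B^{-1}=\sum_{p\ge0}z^p\bigl(B_0^{-1}(S_{n-m}^{\mathsf T})^m\bigr)^pB_0^{-1}.
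$$
The series converges by the conjugation used in Lemma 2.2. The $(x,x')$ entry of its $p$-th term has modulus at most $|z|^p\binom{p+q}qb^q$, where $q=x'-x+pm$, and it vanishes if $q<0$.

The entries occurring in $E=C(z)^{-1}$ have $x\ge n-2m$ and $x'<m$. Writing $p=k-2+s$, we get $q<(s+1)m-\xi$, and so $s\ge0$. Also $\binom{p+q}qb^q\le e^{p\kappa_-(q/p)}$. For fixed $s$, the contribution to an entry of $E/\varepsilon$ is therefore at most
$$
\exp k\{K_-(x_s)-\beta(x_s-c)+\ell+o(1)\}.
$$
Uniformly in $s$ it is at most $e^{O(k+s)}(r/\tau)^{sm}$, by (5.1). So the terms beyond a fixed large $s$ are negligible.

If $\ell<\ell_-$, it follows that $\|E\|<\varepsilon$ for large $n$. Then (2.3) gives
$$
\Psi(\varepsilon C)=\log|\det(\varepsilon C)|=-n\ell+o(n),
$$
and $V(\ell)=-\ell$.

Conversely, let $v>0$, $v+\eta\le x_s$, and $h(x,y)=x+\eta^2-\psi(x+vy+\eta)$. For small $\eta$ this belongs to $\mathcal H_c$, with $\rho=1-\eta^2/c$ and $h(\alpha c,1)\ge\alpha c-s\eta^2$. Lemma 5.1 gives
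$$
\mathcal F(h)-\ell\rho\ge-\ell+\frac{\eta^2}c\bigl\{\kappa_-(v)-\beta(x_s-c)+\ell+O(\eta^2)\bigr\}.
$$
Hence $V(\ell)>-\ell$ for $\ell>\ell_-$. ∎

**Corollary 5.3.** *Suppose that $|b|^2r\ne1$, which holds in particular if $|b|\le1$. There is a sequence $R_n>0$ with $\mu_n[R_n]\to\nu_{|b|r}$ weakly in probability if and only if $t=o(\sqrt n)$.*

*Proof.* Sufficiency is Theorem 3.1. If $t\ne o(\sqrt n)$, pass to a subsequence with $m/k\to c\in(0,\infty]$ and $\xi/m\to\alpha$. Theorem 4.3 or Theorem 3.2 gives a scale $R_n'$ with a nonzero vague limit on $\mathbb C^*$.

If $R_n$ existed, $R_n/R_n'$ would stay away from 0 and $\infty$, so this limit would be a dilate of $\nu_{|b|r}$. The ratio of its inner and outer radii would then be $(1-|b|r)/(1+|b|r)$. For $c<\infty$ this contradicts Theorem 5.2. For $c=\infty$ the ratio is $|1-|b||/(1+|b|)$, which forces $|b|^2r=1$. ∎

### 5.2 Splitting of the cloud

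**Theorem 5.4.** *Let $0<c<\infty$ and $0<\alpha<1$, and suppose that*
$$
\beta c>K_-(\alpha c)+K_+((1-\alpha)c). \tag{5.3}
$$
*Put*
$$
\ell_1=-\alpha\beta c+K_+((1-\alpha)c),\qquad \ell_2=(1-\alpha)\beta c-K_-(\alpha c),
$$
*so that $\ell_1<\ell_2$. Then $\mu_{c,\alpha}$ gives mass $1-\alpha$ to $\{|w|\le e^{\ell_1}\}$ and mass $\alpha$ to $\{|w|\ge e^{\ell_2}\}$. Both circles $|w|=e^{\ell_1}$ and $|w|=e^{\ell_2}$ lie in its support.*

*Proof.* Put $V_0(\ell)=\alpha\{(1-\alpha)\beta c-\ell\}$. It suffices to show that $V=V_0$ on $[\ell_1,\ell_2]$ and $V>V_0$ elsewhere. For $h\in\mathcal H_c$ let
$$
d_-=\alpha c-h(\alpha c,1),\qquad d_+=c\rho-h(\alpha c,1).
$$
Then (4.1) can be rewritten as
$$
c\{\mathcal F(h)-\ell\rho-V_0(\ell)\}=\iint_\Omega\sigma_b+d_-\{\ell-(1-\alpha)\beta c\}-d_+(\ell+\alpha\beta c). \tag{5.4}
$$

On $\Omega_+=[\alpha c,c]\times[0,1]$, the function $h$ is monotone in each variable and has oscillation $d_+\ge0$. Hence
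$$
\iint_{\Omega_+}h_x\le d_+,\qquad \iint_{\Omega_+}(-h_y)\le(1-\alpha)c\,d_+ .
$$
Let $a_0+a_1v$ be a supporting line of $K_+$ at $(1-\alpha)c$. Then $a_0,a_1\ge0$. By Lemma 5.1 and continuity, $\sigma_b(p,u)\le a_0p+a_1u$ for all $0\le u\le p\le1$. Thus
$$
\iint_{\Omega_+}\sigma_b\le d_+K_+((1-\alpha)c).
$$

On $\Omega_-=[0,\alpha c]\times[0,1]$, the function $x-h$ is nondecreasing in each variable and has oscillation $d_-\ge0$. The same argument, with the second inequality of Lemma 5.1, gives
$$
\iint_{\Omega_-}\sigma_b\le d_-K_-(\alpha c).
$$
So (5.4) is at most $d_-(\ell-\ell_2)+d_+(\ell_1-\ell)$, which is nonpositive for $\ell\in[\ell_1,\ell_2]$.

Let $h_0\in\mathcal H_c$ be independent of $y$, with slope 1 on $[0,\alpha c]$ and slope 0 on $[\alpha c,c]$. It makes (5.4) vanish, so $V=V_0$ on $[\ell_1,\ell_2]$.

Next take $h=h_0+\psi(x-\alpha c-vy)$, where $0<v<1$ and $v+\eta\le(1-\alpha)c$. Then $d_-=0$ and $d_+=\eta^2$, and (5.4) equals
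$$
\eta^2\{\kappa_+(v)-\alpha\beta c-\ell+O(\eta^2)\}.
$$
Hence $V>V_0$ for $\ell<\ell_1$.

Finally take $h=h_0-\psi(x+vy-v)$, where $v>0$ and $v+\eta\le\alpha c$. Then $d_-=\eta^2$ and $d_+=0$, and (5.4) equals
$$
\eta^2\{\kappa_-(v)-(1-\alpha)\beta c+\ell+O(\eta^2)\}.
$$
Hence $V>V_0$ for $\ell>\ell_2$. ∎

The maximizer $h_0$ is a frozen tiling. It consists of $\xi$ straight paths, one for each Jordan block of $A$ of size $k+1$. Condition (5.3) says that this tiling stays optimal on an interval of values of $\ell$.

**Example 5.5.** Let $|b|=1$, $c=2$, $\alpha=1/2$, and $r<1/\sqrt8$. Then $K_+(1)=\log2$ and $K_-(1)=\log4$, and both maxima in (5.2) are attained at $x=1$. Each of the rings
$$
\frac r4\le|w|\le2r,\qquad \frac1{4r}\le|w|\le\frac2r
$$
carries half of the mass of $\mu_{2,1/2}$, and all four radii are sharp. For $r\le1/5$, the annulus $1-r\le|w|\le1+r$ predicted by the symbol lies entirely in the gap.

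## 6 Future Problems

**(1)** We have proved that (5.3) is sufficient for a gap, but not that it is necessary. We expect the support of $\mu_{c,\alpha}$ to be connected when (5.3) fails.

**(2)** Between the edges, $\mu_{c,\alpha}$ is characterized only by (4.2). A closed formula for its density would require the limit shape of the tiling.

**(3)** The case $|b|r\ge1$ and the final stage, where $t$ is proportional to $n$, are not covered. For $|b|r>1$ we expect the Young diagram of $S^{m+1}$ to replace that of $S^m$.

**(4)** For the general symbols $z^{t+1}(1+b_1z+b_2z^2+\cdots)$ considered in [13], paths can cross and their weights can cancel. We do not know whether a limit law at the critical time exists for all coefficients.

## Appendix A. Proof of Lemma 2.1

By the unitary invariance of $G$ we may take $X=\operatorname{diag}(s_1,\dots,s_n)$. Put $Y=\log|\det(X-\varepsilon G)|-\Phi(X)$. Distinct principal minors of $G$ are orthogonal, so
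$$
\mathbb E|\det(X-\varepsilon G)|^2=\sum_{\mathcal I}|\mathcal I|!\Bigl(\frac{\varepsilon^2}n\Bigr)^{|\mathcal I|}\prod_{i\notin\mathcal I}s_i^2
\le\prod_i(s_i^2+\varepsilon^2)\le2^d(1+n^{-2})^ne^{2\Phi(X)}.
$$
By Jensen's inequality, $\mathbb EY^+\le\frac12\log(1+\mathbb Ee^{2Y})=O(d)$.

Let $j\le d$ be the number of $s_i$ below $\varepsilon$, and let $X_j,G_j$ be the upper left $j\times j$ blocks. By subharmonicity, replacing an independent rotation-invariant entry of $G$ by zero does not increase the expectation of $\log|\det(X-\varepsilon G)|$. Do this for all entries outside $G_j$.

The function $\zeta\mapsto\mathbb E\log|\det(\zeta X_j-\varepsilon G_j)|$ is radial and subharmonic, so its value at 1 is at least its value at 0. Hence $\mathbb EY\ge\mathbb E\log|\det G_j|$, where the right-hand side is 0 if $j=0$.

For $j\ge1$, the variable $n^j|\det G_j|^2$ is a product of independent Gamma variables with parameters $1,\dots,j$. Since $\Gamma'(i)/\Gamma(i)\ge\log i-1$ and $\log j!\ge j\log j-j$,
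$$
\mathbb EY\ge-\frac j2\log\frac{e^2n}j\ge-\frac d2\log\frac{e^2n}d .
$$
The lemma follows from $\mathbb E|Y|=2\mathbb EY^+-\mathbb EY$. ∎
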